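# Covariate-adjusted Group Sequential Comparisons of Survival Probabilities When Treatment Acts as a Time Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials in which survival curves may cross are often monitored by comparing survival probabilities at a fixed landmark time. Adjusting this comparison with a treatment-stratified Cox model gives more power than model-free covariate adjustment, but assumes proportional hazards (PH) for the covariates. We ask how much of the extra power is owed to PH. For randomized trials with bounded covariates, and with censoring independent of survival and covariates within each arm, the large-sample answer is none.

We keep one feature of the Cox model, that treatment changes the time scale in the same way at all covariate values, and leave the covariate effect unspecified. In this larger model we construct a group sequential test. When the Cox model holds, it is asymptotically equivalent to the Cox-adjusted test under the null hypothesis and local alternatives. At any null distribution in the larger model with smooth conditional hazards, its statistics have the canonical joint distribution asymptotically and attain the semiparametric information bound at every analysis. Over the same distributions, the type I error rate of the Cox-adjusted test can be arbitrarily close to one.

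The bound is given by two Riccati equations that extend Greenwood's formula. It shows that follow-up beyond the landmark is informative about the difference at the landmark exactly when covariate effects are nonproportional during that follow-up.

## 1 Introduction

When two treatments work through different mechanisms, a hazard ratio may be a poor summary of their difference. A common alternative is the difference in survival probabilities (**SPs**) at a landmark time $t_0$. To monitor this difference in a group sequential (**GS**) trial with standard boundaries, one needs test statistics with the canonical joint distribution (Jennison and Turnbull, 2000).

Zhang, Logan and Martens (2024) established this distribution for covariate-adjusted SPs. Following Zucker (1998) and Zhang et al. (2007), they fit a Cox model stratified by treatment and average each arm's fitted survival function over the pooled covariates. Stratification allows the two survival curves to cross, but proportional hazards (**PH**) are still assumed for the covariates.

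Model-free adjustment avoids that assumption. Augmented and targeted estimators can attain the nonparametric efficiency bound (Robins and Rotnitzky, 1992; Moore and van der Laan, 2009; Díaz et al., 2019). Estimators that lack the canonical distribution can be given it by combining them across analyses (Van Lancker, Betz and Rosenblum, 2022; Tsiatis and Davidian, 2025). However, when the Cox model is correct and the covariates are prognostic, even an efficient model-free estimator has a larger null variance than the Cox-adjusted one. Section 3 gives examples in which it needs 7% to 26% more patients.

It is natural to regard this gap as the reward for assuming PH. The stratified Cox model contains a second assumption, though: treatment replaces one time scale by another, in the same way at every covariate value. In a randomized trial, this says that a patient's covariates and within-arm survival rank have the same joint distribution in both arms. Econometricians know this as the testable implication of rank similarity (Dong and Shen, 2018; Frandsen and Lefgren, 2018). We have not found any work asking which of the two assumptions supplies the power.

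This paper shows that, under covariate-independent censoring, the time-change assumption supplies all of it. We construct a GS test that leaves the covariate effect unspecified and requires no hazard smoothing. Under the Cox model with bounded covariates, it agrees with the test of Zhang, Logan and Martens to first order at and near the null hypothesis. For every smooth covariate effect it has the correct asymptotic level and is efficient in the time-change model. Its information has an explicit form, which also determines when it is useful to follow patients past $t_0$.

The closest efficiency theory concerns transformation models with a parametric covariate effect. Bickel (1986) treated these by Sturm–Liouville methods, and Dabrowska (2006) obtained the bound for the regression parameter under censoring. The functions $m$ and $v$ below have counterparts in Dabrowska's work. Chen, Fan and Tsyrennikov (2006) showed that a parametric copula can improve the estimation of marginal distributions. In our problem the dependence between outcome and covariates is unknown, and the gain comes only from its being shared by the arms. The construction uses three established devices: a growing list of moment restrictions (Chamberlain, 1987), sample splitting (Schick, 1986), and the combination across analyses cited above.

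Section 2 presents the model, the test and the main results. Section 3 compares efficiencies in closed form, and Section 4 examines a covariate that acts only after the landmark. Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Survival Data Notation

Arm $i=0,1$ has $n_i$ patients, and $n=n_0+n_1$. Each patient has a calendar entry time $E\ge0$, an event time $T$ and a dropout time $C$ measured from entry, and a covariate vector $\mathbf Z$. Patient subscripts are suppressed. Analyses take place at fixed calendar times $u_1<\dots<u_K$. At analysis $k$ we observe, for each enrolled patient, $E$, $\mathbf Z$ and the processes

$$
Y(t)=I\{\min(T,C,u_k-E)\ge t\},\qquad N(t)=I\{T\le\min(t,C,u_k-E)\}.
$$

Let $S_i(t\mid\mathbf z)$ and $S_i(t)$ be the conditional and marginal survival functions. The treatment effect is $\Delta=S_1(t_0)-S_0(t_0)$, where $t_0>0$. The null hypothesis $H_0:\Delta=0$ allows the curves to differ at other times.

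The stratified Cox model is

$$
S_i(t\mid\mathbf z)=\exp\{-\Lambda_i(t)e^{\boldsymbol\beta^T\mathbf z}\}. \tag{1}
$$

We work in the time-change model

$$
S_i(t\mid\mathbf z)=\exp[-H\{\Lambda_i(t),\mathbf z\}], \tag{2}
$$

where $\Lambda_0$, $\Lambda_1$ and each $H(\cdot,\mathbf z)$ are unknown, continuous, strictly increasing maps of $[0,\infty)$ onto itself. Model (2) includes the treatment-stratified Cox, proportional odds and other transformation models. When treatment has no effect, it places no restriction on how the covariates act.

We assume the following throughout.

1. Patients are independent, identically distributed within arms, and $n_i/n\to\rho_i\in(0,1)$.
2. $\mathbf Z$ has the same distribution in both arms.
3. Within each arm, $(E,C)$ is independent of $(T,\mathbf Z)$. Its distribution may differ between arms.
4. $P\{\min(C,u_1-E)\ge t_0\}>0$ in each arm.
5. Model (2) holds.

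Put $A_i=-\log S_i$. We call $x=A_i(t)$ *rank time* in arm $i$, and set $R=A_i(T)$, a unit exponential variable. The pair $(R,\mathbf Z)$ has the same law in both arms. Indeed, this is true of $(\Lambda_i(T),\mathbf Z)$, and $A_i=\bar H\circ\Lambda_i$ with $\bar H(s)=-\log \mathrm E\,e^{-H(s,\mathbf Z)}$.

Write $\mathrm E_x$ for expectation given $R=x$, that is, among patients failing at rank time $x$. Write $\mathrm E^x$ for expectation given $R\ge x$, that is, among survivors. Let $y_{ik}(x)$ be the probability that a patient of arm $i$ is at risk at rank time $x$ in analysis $k$, and define

$$
\frac1{q_k(x)}=\frac1{\rho_0y_{0k}(x)}+\frac1{\rho_1y_{1k}(x)},\qquad L_k=\sup\{x:q_k(x)>0\}<\infty. \tag{3}
$$

Thus $L_k$ is the end of the rank time observed in both arms. Under $H_0$ the landmark has a common rank time $x_*=A_0(t_0)=A_1(t_0)\le L_k$.

### 2.2 Cox-adjusted Survival Probabilities under a Time Change

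Let $\hat\Delta_k^{\rm Cox}$ be the adjusted SP difference of Zhang, Logan and Martens (2024). It uses the stratified partial likelihood estimate $\hat{\boldsymbol\beta}_k$ and the Breslow estimate of each $\Lambda_i$, and averages (1) over the pooled covariates. Their test divides it by a standard error derived from model (1).

**Theorem 1.** *Suppose Assumptions 1–5 hold and $\mathbf Z$ is bounded.*

*(a) If $\hat{\boldsymbol\beta}_k$ has a finite limit in probability, then $\hat\Delta_k^{\rm Cox}$ converges to a number with the same sign as $\Delta$. Under $H_0$, $\sqrt n\,\hat\Delta_k^{\rm Cox}$ is asymptotically normal with mean zero.*

*(b) The limiting type I error rate of the two-sided Cox-adjusted test can be arbitrarily close to one. This occurs with a single analysis, one covariate, no treatment effect, and hazards satisfying Condition (S) below.*

The centering of the Cox-adjusted statistic therefore needs only the time change. Its standard error needs more, as is familiar from other misspecified Cox analyses (Lin and Wei, 1989). We next construct a test designed for model (2) itself.

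### 2.3 Group Sequential Test of Treatment Effect

At any rank time, the patients who fail have the same covariate distribution in both arms, and so do the survivors. Estimated differences between the arms in these distributions are therefore pure noise. We use them to remove noise from the unadjusted SP difference.

Take a sample from one arm at one analysis, and let $\mathbb P$ denote its average. For a bounded function $b$, put

$$
\hat y=\mathbb PY,\qquad d\hat A=\frac{\mathbb P\,dN}{\hat y},\qquad d\hat A^b=\frac{\mathbb P\{b(\mathbf Z)\,dN\}}{\hat y},\qquad \bar b=\frac{\mathbb P\{b(\mathbf Z)Y\}}{\hat y}.
$$

For a knot $r>0$, let $\kappa_r(x)=\{(r-x)^+\}^2$. Define

$$
\hat S=e^{-\hat A(t_0)},\qquad \hat F(r,b)=\int\kappa_r(\hat A)\,d\hat A^b,\qquad \hat G(r,b)=\int\kappa_r(\hat A)\,\bar b\,d\hat A. \tag{4}
$$

The last two statistics estimate $\int\kappa_r(x)\mathrm E_xb\,dx$ and $\int\kappa_r(x)\mathrm E^xb\,dx$. Neither integral depends on the arm.

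With $\hat\zeta(t)=\int_0^t(dN-Y\,d\hat A)/\hat y$, a patient's estimated influence values for the three statistics are, respectively,

$$
\begin{aligned}
&-\hat S\,\hat\zeta(t_0),\\
&\int\kappa_r(\hat A)\frac{b(\mathbf Z)\,dN-Y\,d\hat A^b}{\hat y}+\int\kappa_r'(\hat A)\,\hat\zeta\,d\hat A^b,\\
&\int\kappa_r(\hat A)\left[\frac{\{b(\mathbf Z)-\bar b\}Y\,d\hat A}{\hat y}+\bar b\,d\hat\zeta\right]+\int\kappa_r'(\hat A)\,\hat\zeta\,\bar b\,d\hat A .
\end{aligned} \tag{5}
$$

Before the trial, fix a list of pairs $(r,b)$ with $|b|\le1$. The list may begin with functions thought to be prognostic. It must eventually include every pair in which $r$ is a positive rational and $b$ is the indicator of a lower orthant with a rational corner. Fix integers $d_n\to\infty$ with $\log d_n=o(\log n)$, for example $d_n=\lceil\log n\rceil$. Split each arm at random into halves $f=1,2$, and keep this split throughout the trial.

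Call $r$ *usable* in a given half and analysis if each arm has a time $t$ with $\hat A(t)\ge r+1/d_n$ and $\hat y(t)\ge1/d_n$. At analysis $k$, carry out the following steps for $f=1,2$.

1. Let $\hat\Delta_k$ be the between-arm difference of $\hat S$. Form a vector $\mathbf U$ containing $\hat\Delta_{k'}-\hat\Delta_k$ for $k'<k$. For each analysis $k'\le k$, add the between-arm differences of $\hat F(r,b)$ and $\hat G(r,b)$, using those of the first $d_n$ pairs whose knots are usable in half $f$ at analysis $k'$.

2. Let $\hat\psi$ and $\hat{\boldsymbol\xi}$ be the influence values from (5) for the one-arm statistics in $\hat\Delta_k$ and $\mathbf U$. With $\mathbb P_i^f$ the average over half $f$ of arm $i$, let $\hat{\mathbf c}_f$ minimize
$$
\hat Q_f(\mathbf c)+\frac{|\mathbf c|^2}{d_n},\qquad \hat Q_f(\mathbf c)=\sum_{i=0}^1\frac n{n_i}\,\mathbb P_i^f(\hat\psi-\mathbf c^T\hat{\boldsymbol\xi})^2. \tag{6}
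$$

3. Using the same list of contrasts, compute $\hat\Delta_k-\hat{\mathbf c}_f^T\mathbf U$ and $\hat Q_{3-f}(\hat{\mathbf c}_f)$ from the other half.

Average each quantity in step 3 over $f$, and call the results $\tilde\Delta_k$ and $\tilde\sigma_k^2$. The proposed statistic is

$$
\tilde Z_k=\sqrt n\,\tilde\Delta_k/\tilde\sigma_k. \tag{7}
$$

**Theorem 2.** *Under Assumptions 1–5, and for any value of $\Delta$, there are constants $\sigma_1^2\ge\dots\ge\sigma_K^2\ge0$ such that $\tilde\sigma_k^2\to\sigma_k^2$ in probability and*

$$
\bigl(\sqrt n(\tilde\Delta_k-\Delta)\bigr)_{k\le K}\ \Rightarrow\ N\bigl(\mathbf 0,\ (\sigma^2_{k\vee k'})_{k,k'\le K}\bigr).
$$

*Each $\sigma_k^2$ is at most the corresponding Kaplan–Meier variance. If $\sigma_K>0$, then under $H_0$ the statistics $\tilde Z_1,\dots,\tilde Z_K$ have the canonical joint distribution asymptotically.*

Standard GS critical values can thus be applied to (7). Theorem 2 does not require hazards to exist. The next result shows that $\sigma_K>0$ under $H_0$ whenever they are smooth.

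### 2.4 Information and Efficiency

Let $h(x,\mathbf z)$ be the conditional hazard of $R$.

**Condition (S).** We have $h(x,\mathbf z)=h(0,\mathbf z)\exp\{\int_0^x\ell(s,\mathbf z)\,ds\}$, where $h(0,\mathbf z)>0$ and $\mathrm E\,h^2(0,\mathbf Z)<\infty$. The function $\ell$ is bounded, uniformly in $\mathbf z$, on bounded intervals of rank time.

The covariates enter the information through two functions,

$$
m(x)=\mathrm{Var}\{h(x,\mathbf Z)\mid R\ge x\},\qquad v(x)=\mathrm{Var}\{\ell(x,\mathbf Z)\mid R=x\}. \tag{8}
$$

The first measures how much risk varies among survivors. The second measures nonproportionality: it vanishes almost everywhere on an interval exactly when the covariate effects have PH there.

Let $V_k$ on $[0,x_*]$ and $B_k$ on $[x_*,L_k]$ be the unique nonnegative solutions of

$$
\begin{aligned}
V_k'&=\frac1{q_k}-2mV_k-q_kvV_k^2, & V_k(0)&=0,\\
-B_k'&=q_kv-2mB_k-\frac{B_k^2}{q_k}, & B_k(L_k)&=0.
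\end{aligned} \tag{9}
$$

Our local alternatives perturb both the covariate effect and the treatment's time scale. Take a bounded measurable $g(x,\mathbf z)$ and a bounded Lipschitz $a(x)$ with $a(0)=0$. With $x=A_i(t)$, set

$$
S_i^{(n)}(t\mid\mathbf z)=\exp\left\{-\int_0^{x+i\,a(x)/\sqrt n}h(s,\mathbf z)\,e^{g(s,\mathbf z)/\sqrt n}\,ds\right\},\qquad i=0,1. \tag{10}
$$

For large $n$ these distributions belong to model (2). Their SP differences satisfy $\sqrt n\,\Delta_n\to\delta=-e^{-x_*}a(x_*)$.

**Theorem 3.** *Suppose Assumptions 1–5, Condition (S) and $H_0$ hold.*

*(a) The information per patient at analysis $k$ is*

$$
\sigma_k^{-2}=e^{2x_*}\left\{\frac1{V_k(x_*)}+B_k(x_*)\right\}. \tag{11}
$$

*(b) Along every sequence (10), $(\tilde Z_1,\dots,\tilde Z_K)$ converges to the canonical joint distribution with means $\delta/\sigma_k$.*

*(c) For each $k$ and $\delta>0$, there is a sequence (10) with this $\delta$ along which the following holds. Every test based on the data at analysis $k$, with limiting null rejection probability at most $\alpha$, has limiting power at most $\Phi(\delta/\sigma_k-z_{1-\alpha})$. Also, no estimator of $\Delta$ based on these data and regular along the sequences (10) has asymptotic variance below $\sigma_k^2$.*

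With $m=v=0$, equation (11) is Greenwood's formula. In general, (9) has the form of the forward and backward equations in two-filter smoothing (Fraser and Potter, 1969).

For comparison, let $s_x(\mathbf Z)=P(R>x_*\mid R\ge x,\mathbf Z)$. Under $H_0$ and Assumptions 1–5, the model-free efficiency bound (Robins and Rotnitzky, 1992) takes the form

$$
\sigma_{k,\rm MF}^2=\int_0^{x_*}\frac{e^{-2x}\,\mathrm E_x(s_x^2)}{q_k(x)}\,dx. \tag{12}
$$

Its usual additional term, the variance of $S_1(t_0\mid\mathbf Z)-S_0(t_0\mid\mathbf Z)$, is zero here.

**Corollary 1.** *Under the conditions of Theorem 3, $\sigma_k^2\le\sigma^2_{k,\rm MF}$. Suppose also that the Cox model (1) holds, and that $\mathbf Z$ is bounded with nonsingular covariance matrix. Then $\tilde Z_k$ and the standardized Cox-adjusted statistic differ by $o_p(1)$ at every analysis, both under $H_0$ and along (10). If $\boldsymbol\beta\ne\mathbf 0$, then $\sigma_k^2<\sigma^2_{k,\rm MF}$.*

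This answers the question of Section 1. Under those conditions, and with common critical values, the two GS tests stop at the same analysis and reach the same decision with probability tending to one.

**Corollary 2.** *Under the conditions of Theorem 3, ending each patient's follow-up at $t_0$ reduces the information by exactly $e^{2x_*}B_k(x_*)$. The loss is zero if and only if the covariate effects have PH on the rank interval $(x_*,L_k)$. Moreover,*

$$
\sigma_k^2\le e^{-2x_*}\int_0^{x_*}\frac1{q_k(x)}\exp\left\{-2\int_x^{x_*}m(s)\,ds\right\}dx,
$$

*with equality if and only if they have PH on $(0,L_k)$.*

For given at-risk probabilities and a given spread of risk $m$, nonproportional covariate effects can therefore only add information.

## 3 Efficiency Comparisons

Suppose $H_0$ holds and that there is no censoring before rank time $L$, when follow-up ends. Then $q(x)=\rho_0\rho_1e^{-x}$. If $m$ and $v$ are constant, put

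$$
\mu=m+\tfrac12,\qquad \omega=\sqrt{\mu^2+v},\qquad J(x)=\mu+\omega\coth(\omega x).
$$

Substitution in (9) verifies that $1/V(x)=q(x)J(x)$ and $B(x)=q(x)v/J(L-x)$. The efficiency of the proposed test relative to Kaplan–Meier is therefore

$$
(1-e^{-x_*})\left\{J(x_*)+\frac v{J(L-x_*)}\right\}. \tag{13}
$$

Two families have constant coefficients.

*Proportional hazards.* Let the relative risk $W$ be gamma distributed with mean 1 and variance $m$. Then $h=We^{mx}$, so $m(x)\equiv m$ and $v=0$.

*Proportional odds.* Let $S_i(t\mid Z)=\{1+Z\Lambda_i(t)\}^{-1}$, with $Z\sim\mathrm{Beta}(\nu,1-\nu)$ and $\nu=1/(2m+1)$. Rank time is $x=\nu\log(1+\Lambda_i)$. Define $\Theta_x$ by $\operatorname{logit}\Theta_x=\operatorname{logit}Z+x/\nu$, so that $h=\Theta_x/\nu$ and $\ell=(1-\Theta_x)/\nu$. A change of variables shows that $\Theta_x$ is $\mathrm{Beta}(\nu,1-\nu)$ among survivors and $\mathrm{Beta}(\nu+1,1-\nu)$ among failures. Hence $m(x)\equiv m$ and $v=m(m+1)/3$.

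Write $S=e^{-x_*}$. The model-free efficiency is $S(1-S)$ divided by $\mathrm E[S_0(t_0\mid\mathbf Z)\{1-S_0(t_0\mid\mathbf Z)\}]$. This expectation is $S-(2S^{-m}-1)^{-1/m}$ in the first family and $\nu S(1-S^{1/\nu})$ in the second.

**Table 1.** Asymptotic efficiency relative to Kaplan–Meier when landmark survival is 50%. Extended follow-up continues until survival is 25%. Entries are evaluated from the formulas above.

| Covariate effect | $m$ | Model-free bound | Proposed, follow-up to $t_0$ | Proposed, extended follow-up |
|---|---|---|---|---|
| Proportional hazards | 0.5 | 1.24 | 1.33 | 1.33 |
| | 1 | 1.50 | 1.71 | 1.71 |
| | 2 | 2.05 | 2.58 | 2.58 |
| Proportional odds | 0.5 | 1.33 | 1.36 | 1.41 |
| | 1 | 1.71 | 1.78 | 1.87 |
| | 2 | 2.58 | 2.74 | 2.92 |

In the proportional odds rows, more than half of the improvement over model-free adjustment comes from follow-up after the landmark.

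## 4 Example

A covariate can be valuable even if it is independent of everything that happens by $t_0$. Take $t_0=1$, equal allocation, entry at time 0, no dropout, and one analysis at time 2. Let $Z$ be Bernoulli(1/2), and give both arms the conditional hazard

$$
\exp\bigl[Z\min\{1,\gamma(t-1)^+\}\bigr],\qquad\gamma\ge1.
$$

The covariate has no effect before the landmark, and its hazard ratio never exceeds $e$. Since $s_x$ does not depend on $Z$, the model-free bound equals the Kaplan–Meier variance. Nevertheless, the asymptotic relative efficiency of the proposed test tends to infinity with $\gamma$.

To prove this, note that Condition (S) holds and the marginal hazard lies between 1 and $e$. On the rank interval $(1,1+1/\gamma)$ we therefore have $\ell(x,1)-\ell(x,0)\ge\gamma/e$. On this interval, uniformly in $\gamma$, the function $m$ is bounded, $q$ is bounded below, and $P(Z=1\mid R=x)$ is bounded away from 0 and 1. Equation (9) gives

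$$
-B'\ge c_1\gamma^2-c_2(B+B^2)
$$

with positive constants free of $\gamma$. Choose $c_3>0$ so that $c_2(c_3+c_3^2)\le c_1/2$. Then $-B'\ge c_1\gamma^2/2$ whenever $B\le c_3\gamma$. Integrating backward across the interval yields $B(1)\ge\gamma\min(c_3,c_1/2)$, and (11) gives the claim.

The gain arises because, under model (2), the covariate starts to act at the same survival rank in both arms. Locating that onset in each arm helps to align the two time scales.

## 5 Discussion

Under covariate-independent censoring, the advantage of Cox-adjusted SP comparisons over model-free ones comes from treating the effect of therapy as a common time change. The PH assumption can be removed without first-order loss of local power. When PH fails, the proposed test keeps its asymptotic level and uses the additional information identified in Corollary 2.

The time-change assumption remains substantive. It excludes a treatment that changes which patients tend to fail first. It also generally excludes a covariate effect that changes at a fixed time after entry while the two survival curves differ. If (2) fails, the contrasts $\mathbf U$ need not be centered at zero, and the test need not be valid for $H_0$. Model-free methods are appropriate when such interactions are plausible.

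Two further questions remain. The first is covariate-dependent censoring, which a correctly specified Cox analysis can accommodate but Assumption 3 excludes. The second is performance at realistic sample sizes. Our limits are taken at a fixed distribution or along local alternatives, and we have not run simulations. The ordering of the list and the choice of $d_n$ do not affect the limits, but they will matter in practice.

## Supplementary Materials

## 6 Proofs of Theorems 1–3 and the Corollaries

**Conventions**

The statistics are unchanged if each arm's follow-up times and landmark are converted to rank time, so we work on that scale. For one arm and analysis, write $y=y_{ik}$ and let $P$ denote expectation. Assumption 3 gives

$$
P\{b(\mathbf Z)Y(x)\}=y(x)\mathrm E^xb,\qquad P\{b(\mathbf Z)\,dN(x)\}=y(x)\mathrm E_xb\,dx.
$$

The population version of $\hat\zeta$ is $\zeta(x)=\int_0^x(dN-Y\,ds)/y$, which has mean zero and variance $\int_0^xds/y$. The *influence functions* are the population versions of (5).

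A between-arm difference has a pair of influence functions $\xi=(\xi_0,\xi_1)$. For such pairs define

$$
\mathbb L\xi=\mathbb P_1\xi_1-\mathbb P_0\xi_0,\qquad \langle\xi,\xi'\rangle=\sum_{i=0}^1\rho_i^{-1}P_i(\xi_i\xi_i').
$$

A quantity is *tame* if it is bounded by a constant times a fixed power of $d_n$. We write $\tilde O(n^{-c})$ for $O_p(n^{-c})$ times a tame factor.

We use the standard maximal inequality

$$
\mathrm E\sup_x\bigl|(\mathbb P-P)\{f\,I(X\le x)\}\bigr|\le \mathrm{const}\cdot\|f\|_\infty n^{-1/2}, \tag{14}
$$

valid for bounded $f$ and real $X$, and likewise with $X\ge x$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Our error bounds all derive from moment bounds, so taking a maximum over $O(d_n)$ statistics costs only a tame factor.

**Linear expansions**

Let $\mathcal D_n$ consist of the first $d_n$ pairs $(r,b)$, taken at those analyses $k$ for which $y_{ik}\{r+1/(2d_n)\}\ge1/(2d_n)$ in both arms.

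**Lemma 1.** *In either half-sample, with probability tending to one, all usable pairs among the first $d_n$ belong to $\mathcal D_n$. Any fixed $r<L_k$ is usable at analysis $k$ with probability tending to one. Uniformly over $\mathcal D_n$:*

*(i) each statistic in (4) equals its target plus the average of its influence function, up to $\tilde O(n^{-3/4})$;*

*(ii) the influence functions are tame, and the values (5) differ from them by $\tilde O(n^{-1/2})$, uniformly over patients.*

*Proof.* Work on the bounded interval where $y\ge1/(2d_n)$. Suppose a vector process satisfies, uniformly there,

$$
\hat\theta=\theta+\mathbb P\chi+\tilde O(n^{-3/4}),\qquad \mathbb P\chi=\tilde O(n^{-1/2}),
$$

with $\chi(x)$ centered and tame. Let $\Psi$, its gradient and the Lipschitz constant of its gradient be tame on a convex set that contains the values of $\theta$ and, with probability tending to one, those of $\hat\theta$. Put $N^b=b(\mathbf Z)N$. We claim that, uniformly in $x$,

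$$
\int_0^x\Psi(\hat\theta)\,\mathbb P\,dN^b=\int_0^x\Psi(\theta)\,\mathbb P\,dN^b+\int_0^x\nabla\Psi(\theta)^T(\mathbb P\chi)\,P\,dN^b+\tilde O(n^{-3/4}). \tag{15}
$$

By Taylor's theorem, it suffices to bound $\int_0^x\nabla\Psi(\theta)^T(\mathbb P\chi)(\mathbb P-P)\,dN^b$. At fixed $x$, this is a V-statistic whose kernel is tame and centered in each argument. Its second moment is at most $n^{-2}$ times a tame factor. Its maximum over a grid of mesh $n^{-1/2}$ is therefore $\tilde O(n^{-3/4})$. By (14), the largest $(\mathbb P+P)\,dN$ mass of a grid cell is $O_p(n^{-1/2})$. The variation within cells is thus $\tilde O(n^{-1})$, which proves (15).

First apply (15) with $b=1$, $\hat\theta=\hat y$ and $\Psi=1/y$. Together with (14), this gives

$$
\hat A(x)=x+\mathbb P\zeta(x)+\tilde O(n^{-3/4}),\qquad \mathbb P\zeta=\tilde O(n^{-1/2}).
$$

Also $\sup_x|\hat y-y|=O_p(n^{-1/2})$ over all $x$. These errors are $o_p(1/d_n)$, which proves both statements about usable knots. Since $\hat A$ is monotone, they also show that, for pairs in $\mathcal D_n$, the function $\kappa_r(\hat A)$ and its derivative vanish outside our interval with probability tending to one.

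Now apply (15) to the integrands $\kappa_r(\hat A)/\hat y$ and $\kappa_r(\hat A)\mathbb P(bY)/\hat y^2$, against $\mathbb P\,dN^b$ and $\mathbb P\,dN$ respectively. Collecting terms gives (i) for $\hat F$ and $\hat G$. A Taylor expansion gives it for $\hat S$.

Tameness in (ii) is immediate from (5). Replacing $\hat A$, $\hat y$ and $\bar b$ in the integrands by their limits costs $\tilde O(n^{-1/2})$. In each single integral, (14) then replaces the empirical event measure by its expectation at the same cost. In particular, $\hat\zeta-\zeta=\tilde O(n^{-1/2})$ uniformly. In the remaining integrals, replace $\hat\zeta$ by $\zeta$, integrate by parts and apply (14). This is valid uniformly over patients because $\zeta$ has tame total variation. ∎

**Proof of Theorem 1**

Let $\boldsymbol\beta^*$ be the limit of $\hat{\boldsymbol\beta}_k$. Put $W=e^{\boldsymbol\beta^{*T}\mathbf Z}$ and $\eta(x)=1/\mathrm E^xW$.

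For fixed $\boldsymbol\beta$, the Breslow estimate at $t_0$ in arm $i$ converges to $\Lambda\{\boldsymbol\beta,A_i(t_0)\}$, where

$$
\Lambda(\boldsymbol\beta,x)=\int_0^x\frac{ds}{\mathrm E^se^{\boldsymbol\beta^T\mathbf Z}}.
$$

The estimate and its gradient in $\boldsymbol\beta$ converge at rate $n^{-1/2}$, uniformly on compact sets. This follows from the Donsker property of the bounded class $\{Y(x)e^{\boldsymbol\beta^T\mathbf Z}(1,\mathbf Z)\}$ and integration by parts.

The function $\Lambda$ is common to the arms and strictly increasing in $x$. The adjusted SP converges to $\mathrm E\exp[-W\Lambda\{\boldsymbol\beta^*,A_i(t_0)\}]$, which proves the assertion about signs.

Under $H_0$, the difference between the two Breslow estimates has gradient $O_p(n^{-1/2})$. Replacing $\hat{\boldsymbol\beta}_k$ by $\boldsymbol\beta^*$ therefore changes that difference by $o_p(n^{-1/2})$. Both estimates enter the same pooled average, so the mean value theorem and (15) give

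$$
\hat\Delta_k^{\rm Cox}=\mathbb L\psi^{\rm Cox}+o_p(n^{-1/2}),\qquad
\psi_i^{\rm Cox}=-c_*\int_0^{x_*}\frac{\eta\,(dN-\eta WY\,dx)}{y_{ik}}, \tag{16}
$$

where $c_*=\mathrm E\{We^{-W\Lambda(\boldsymbol\beta^*,x_*)}\}$. These variables are bounded and centered, which proves (a).

The model-based variance estimate has two parts (Zhang, Logan and Martens, 2024, Section 2.3). The baseline hazard part converges to $c_*^2\int_0^{x_*}\eta^2/q_k\,dx$. The other is a quadratic form in their vector $\hat D_1-\hat D_0$. In both arms $\hat D_i$ converges to

$$
c_*\int_0^{x_*}\eta^2\,\mathrm E^x(W\mathbf Z)\,dx-\Lambda(\boldsymbol\beta^*,x_*)\,\mathrm E\{W\mathbf Ze^{-W\Lambda(\boldsymbol\beta^*,x_*)}\}.
$$

The second part therefore vanishes whenever the limiting partial information is nonsingular.

For (b), use the design of Section 4. Let $Z$ take the values $0,1,z_0$ with probabilities $(1-\epsilon)/2,(1-\epsilon)/2,\epsilon$. In both arms, let the hazard be 1 if $Z=0$ and $\max(1,t)$ otherwise. Condition (S) holds. The normalized partial score converges to

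$$
\int_0^{A_0(2)}\left\{\mathrm E_xZ-\frac{\mathrm E^x(Ze^{\beta Z})}{\mathrm E^xe^{\beta Z}}\right\}e^{-x}dx,
$$

which has a strictly negative derivative in $\beta$. When $\epsilon=0$, it is positive at zero and negative for large $\beta$, so it has a root $\beta_0>0$.

Take $\epsilon=e^{-3\beta_0z_0/2}$ and let $z_0\to\infty$. For $0\le\beta<3\beta_0/2$, the limiting score tends to its value at $\epsilon=0$. Thus it has a root $\beta^*$ for large $z_0$, and $\beta^*\to\beta_0$. For each such $z_0$, monotonicity of the score gives $\hat\beta\to\beta^*$ in probability. As $z_0\to\infty$, $\mathrm EW$ stays bounded while $\mathrm EW^2\to\infty$.

On $[0,1]$, the pair $(N,Y)$ is independent of $Z$. By (16), $\psi_i^{\rm Cox}$ is $-c_*/\mathrm EW$ times

$$
\int_0^1e^x(dN-Y\,dx)+\left(1-\frac W{\mathrm EW}\right)(e^{T\wedge1}-1).
$$

The two terms are uncorrelated. The first has variance $e-1$, and $\mathrm E(e^{T\wedge1}-1)^2=2(e-2)$. The standardized statistic therefore has limiting variance

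$$
1+\frac{2(e-2)}{e-1}\,\frac{\mathrm{Var}\,W}{(\mathrm EW)^2}.
$$

This is unbounded in $z_0$, which proves (b). ∎

**Proof of Theorem 2**

Let $\psi_k$ be the influence pair of $\hat\Delta_k$. Let $\mathcal N_k$ be the closed linear span of:

- the pairs $\psi_{k'}-\psi_k$ for $k'<k$;
- the influence pairs of $\hat F(r,b)$ and $\hat G(r,b)$ at analyses $k'\le k$, for all listed pairs with $r<L_{k'}$.

These spaces increase with $k$. Let $\psi_k^*$ be $\psi_k$ minus its projection on $\mathcal N_k$, and define $\sigma_k^2=\|\psi_k^*\|^2$. This is at most $\|\psi_k\|^2$, the Kaplan–Meier variance.

Put $Q(\mathbf c)=\|\psi_k-\mathbf c^T\boldsymbol\xi\|^2$. By Lemma 1(ii) and Chebyshev's inequality, each arm's estimated Gram matrix has error $\tilde O(n^{-1/2})$. Hence, in either half and uniformly in $\mathbf c$,

$$
\hat Q(\mathbf c)=\{1+o(1)\}Q(\mathbf c)+(1+|\mathbf c|^2)\,\tilde O(n^{-1/2}).
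$$

Comparison with $\mathbf c=\mathbf 0$ in (6) gives $|\hat{\mathbf c}_f|^2=O_p(d_n)$, so the last term is negligible at $\hat{\mathbf c}_f$.

Any fixed finite combination of generators of $\mathcal N_k$ is available in (6) with probability tending to one, and its penalty tends to zero. It follows that $Q(\hat{\mathbf c}_f)\le\sigma_k^2+o_p(1)$. Also $\hat{\mathbf c}_f^T\boldsymbol\xi\in\mathcal N_k$ with probability tending to one. By Pythagoras' theorem,

$$
\|\psi_k-\hat{\mathbf c}_f^T\boldsymbol\xi-\psi_k^*\|^2=Q(\hat{\mathbf c}_f)-\sigma_k^2=o_p(1).
$$

The two displays prove that $\tilde\sigma_k^2$ is consistent.

By Lemma 1(i), the estimate in step 3 is $\Delta+\mathbb L(\psi_k-\hat{\mathbf c}_f^T\boldsymbol\xi)+\tilde O(n^{-3/4})$, with $\mathbb L$ computed in half $3-f$. Conditionally on half $f$, Chebyshev's inequality replaces the influence pair by $\psi_k^*$ with error $o_p(n^{-1/2})$. Averaging over $f$ gives

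$$
\tilde\Delta_k=\Delta+\mathbb L\psi_k^*+o_p(n^{-1/2}).
$$

Joint normality follows from the central limit theorem. For $k'\le k$ we have $\psi_{k'}^*-\psi_k^*\in\mathcal N_k$, and so $\langle\psi_{k'}^*,\psi_k^*\rangle=\sigma_k^2\le\sigma_{k'}^2$. ∎

**Proof of Theorem 3: the candidate influence function**

Fix $k$, and drop it from $q$, $L$, $V$, $B$ and $y_{ik}$. Write $dM=dN-hY\,dx$, and let a dot denote differentiation in $x$ at fixed $\mathbf z$.

Relative to the law of $\mathbf Z$, survivors have density $e^x\exp(-\int_0^xh)$, and failures have $h$ times this density. Therefore $\mathrm E^xh=1$, $\mathrm E_x\phi=\mathrm E^x(h\phi)$, and, for bounded $\phi$ with bounded $\dot\phi$,

$$
(\mathrm E^x\phi)'=\mathrm E^x\{\dot\phi+\phi(1-h)\},\qquad
(\mathrm E_x\phi)'=\mathrm E_x\{\dot\phi+\phi(\ell+1-h)\}. \tag{17}
$$

Condition (S) justifies the differentiation almost everywhere. Taking $\phi=1$ shows that $\mathrm E_x\ell=\mathrm E_xh-1=m$. In particular, $m$ and $v$ are bounded on $[0,L]$.

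Variation of constants turns (9) into

$$
V(x)=\int_0^x\frac{e^{-\int_s^x(2m+qvV)}}{q(s)}\,ds,\qquad
B(x)=\int_x^Lq(s)v(s)\,e^{-\int_x^s(2m+B/q)}\,ds. \tag{18}
$$

Since $q(x_*)>0$, the first equation in (9) has a unique local solution. By (18) it is positive for $x>0$ and at most $\int_0^xds/q$, so it extends to $[0,x_*]$.

For the second equation, replace $B^2/q$ by $B\min(|B|/q,\,L\sup v)$. The modified equation is Lipschitz in $B$ and has a unique solution. Variation of constants and the monotonicity of $q$ give

$$
0\le B(x)\le(L-x)\,q(x)\sup v. \tag{19}
$$

The truncation is therefore inactive. Any nonnegative solution of the original equation also satisfies (19), which proves uniqueness.

Set $\mathcal I=1/V(x_*)+B(x_*)$, and define $a^\circ$ and $w$ by

$$
\begin{aligned}
w(x)&=\frac{e^{-\int_x^{x_*}(m+qvV)}}{V(x_*)}, & a^\circ&=Vw &&\text{on }[0,x_*],\\
a^\circ(x)&=e^{-\int_{x_*}^x(m+B/q)}, & w&=-Ba^\circ &&\text{on }(x_*,L].
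\end{aligned}
$$

Then $a^\circ$ is Lipschitz, $a^\circ(0)=0$ and $a^\circ(x_*)=1$. On each piece, (9) gives $q(a^{\circ\prime}+ma^\circ)=w$ and $w'=mw+qva^\circ$. Consequently,

$$
\phi^\circ=q\,(a^{\circ\prime}+a^\circ\ell)\quad\text{satisfies}\quad \mathrm E_x\phi^\circ=w,\qquad \mathrm E_x(\phi^\circ\ell)=w'. \tag{20}
$$

For any Lipschitz $a$ with $a(0)=0$, integrating $(wa)'$ over the two pieces gives

$$
\int_0^L\mathrm E_x\{\phi^\circ(a'+a\ell)\}\,dx=\mathcal I\,a(x_*). \tag{21}
$$

Our candidate for $\psi_k^*$ is

$$
\psi_i^\circ=-\frac{e^{-x_*}}{\mathcal I}\int_0^L\frac{\phi^\circ}{y_i}\,dM. \tag{22}
$$

The integrand is bounded because $q\le y_i$. The martingale isometry, (3) and (21) give $\|\psi^\circ\|^2=e^{-2x_*}/\mathcal I$. Part (a) will follow once we show that $\psi^\circ-\psi_k\in\mathcal N_k$ and $\psi^\circ\perp\mathcal N_k$.

**Proof of Theorem 3: approximation by the contrasts**

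Fix $L'<L$. Let $\mathcal W$ be the space of functions $\phi(x,\mathbf z)$ that are absolutely continuous in $x$, vanish for $x\ge L'$, and have finite squared norm $\int\mathrm E\dot\phi^2\,dx$. On $\mathcal W$ define

$$
\begin{aligned}
\mathcal F_i\phi&=\int\frac{\phi\,dN-(\mathrm E_x\phi)Y\,dx}{y_i}+\int(\mathrm E_x\dot\phi)\,\zeta_i\,dx,\\
\mathcal G_i\phi&=\int\frac{(\phi-\mathrm E^x\phi)Y\,dx}{y_i}+\int(\mathrm E^x\phi)\,d\zeta_i+\int(\mathrm E^x\dot\phi)\,\zeta_i\,dx.
\end{aligned}
$$

For $\phi=\kappa_rb$, these are the influence functions of $\hat F$ and $\hat G$. Both maps are continuous from $\mathcal W$ to $L^2$. This follows from the Cauchy–Schwarz inequality, because $1/y_i$, the total variation of $\zeta_i$, and $\mathrm Eh^2$ are bounded on $[0,L']$.

The listed products $\kappa_rb$ with $r\le L'$ span a dense subspace of $\mathcal W$. Indeed, the functions $\kappa_r'$ have dense span in $L^2[0,L']$, and the orthant indicators have dense span in $L^2$ of the covariate law. Hence $\mathcal F\phi$ and $\mathcal G\phi$ belong to $\mathcal N_k$ for every $\phi\in\mathcal W$.

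If $\phi$ is a finite combination of these products, then $h\phi\in\mathcal W$. So $\mathcal N_k$ contains the pair

$$
\mathcal F_i\phi-\mathcal G_i(h\phi)=\int\frac\phi{y_i}\,dM-\int(\mathrm E_x\phi)\,d\zeta_i-\int\mathrm E_x(\phi\ell)\,\zeta_i\,dx. \tag{23}
$$

The right side contains no derivative of $\phi$, and it is continuous in the norm $(\int_0^{L'}\mathrm E_x\phi^2\,dx)^{1/2}$. The products have dense span in this norm too, since second difference quotients of $\kappa_r$ in $r$ converge boundedly to $2I(x<r)$ almost everywhere. The right side of (23) therefore belongs to $\mathcal N_k$ for every bounded $\phi$ vanishing beyond $L'$.

Take $\phi=\phi^\circ I(x\le L')$. Suppose first that $x_*<L'<L$. By (20) and integration by parts, (23) becomes

$$
\int_0^{L'}\frac{\phi^\circ}{y_i}\,dM-\mathcal I\,\zeta_i(x_*)-w(L')\zeta_i(L').
$$

The last term has second moment at most $w^2(L')L/y_i(L')$. By (19), this tends to zero as $L'\uparrow L$.

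If instead $L=x_*$, the middle term is absent, and $w(L')\zeta_i(L')\to\mathcal I\zeta_i(x_*)$ in $L^2$. In both cases $\mathcal N_k$ contains the pair

$$
\int_0^L\frac{\phi^\circ}{y_i}\,dM-\mathcal I\,\zeta_i(x_*).
$$

The components of $\psi_k$ are $-e^{-x_*}\zeta_i(x_*)$, so $\psi^\circ-\psi_k\in\mathcal N_k$.

**Proof of Theorem 3: orthogonality**

For bounded $g$, put $\Gamma_g(x,\mathbf z)=\int_0^xgh\,ds$. Let $Y'$ and $N'$ denote the processes at an analysis $k'\le k$. The martingale property gives

$$
\begin{aligned}
P_i\left\{\phi\,Y'(x)\int g\,dM\right\}&=-y_{ik'}(x)\,\mathrm E^x(\phi\Gamma_g),\\
P_i\left\{\phi\,dN'(x)\int g\,dM\right\}&=y_{ik'}(x)\,\mathrm E_x\{\phi(g-\Gamma_g)\}\,dx.
\end{aligned}
$$

In each influence function, $Y'$ and $dN'$ are divided by $y_{ik'}$, and the other coefficients are common to both arms. Thus $D_\xi(g)=P_i(\xi_i\int g\,dM)$ depends on neither the arm nor the analysis $k'\le k$.

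Apply this with $g=\phi^\circ/(\rho_iy_i)$ on $(0,L)$ and sum over $i$. By (3), for every generator $\xi$ of $\mathcal N_k$,

$$
\langle\xi,\psi^\circ\rangle=-e^{-x_*}\mathcal I^{-1}D_\xi(a^{\circ\prime}+a^\circ\ell).
$$

This is zero for $\xi=\psi_{k'}-\psi_k$, because $D$ does not depend on the analysis.

For the other generators, write $a=a^\circ$ and $g=a'+a\ell$, so that $\Gamma_g=ah$. First,

$$
D_{\zeta(x)}(g)=\int_0^x\{a'+am-a(m+1)+a\}\,ds=a(x).
$$

Then, for $\phi=\kappa_rb$, equation (17) gives

$$
\begin{aligned}
D_{\mathcal F\phi}(g)&=\int\bigl[\mathrm E_x\{\phi(a'+a\ell-ah)\}+a\mathrm E_x\phi+a\mathrm E_x\dot\phi\bigr]dx=\int(a\,\mathrm E_x\phi)'\,dx,\\
D_{\mathcal G\phi}(g)&=\int\bigl[a\mathrm E^x\{\phi(1-h)\}+a'\mathrm E^x\phi+a\mathrm E^x\dot\phi\bigr]dx=\int(a\,\mathrm E^x\phi)'\,dx.
\end{aligned}
$$

Both integrals vanish because $a(0)=0$ and $\kappa_r(r)=0$. Hence $\psi^\circ\perp\mathcal N_k$. It follows that $\psi_k^*=\psi^\circ$, which proves (a).

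**Proof of Theorem 3: local power and the lower bound**

Since $\mathrm E\{h(x_*,\mathbf Z)P(R>x_*\mid\mathbf Z)\}=e^{-x_*}$, dominated convergence in (10) gives the stated limit of $\sqrt n\,\Delta_n$.

Under (10), the hazard in arm $i$ on the original rank scale is $h\exp(g_{in}/\sqrt n)$. The functions $g_{in}$ are uniformly bounded over the observed range. They converge there, in $L^2$ of the law of $(R,\mathbf Z)$, to

$$
g_0=g,\qquad g_1=g+a'+a\ell.
$$

For the term involving $\ell$, this follows from Lebesgue's differentiation theorem. For $g\{x+a(x)/\sqrt n,\mathbf z\}$, approximate $g(\cdot,\mathbf z)$ in $L^1$ by continuous functions.

The log likelihood ratio at analysis $k$ is the sum over patients of $n^{-1/2}\int g_{in}\,dN-\int(e^{g_{in}/\sqrt n}-1)hY\,dx$. By Taylor expansion, the martingale isometry and the law of large numbers, it equals

$$
\frac1{\sqrt n}\sum_{\text{patients}}\int g_i\,dM-\frac12\sum_{i=0}^1\rho_i\int y_i\,\mathrm E_xg_i^2\,dx+o_p(1). \tag{24}
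$$

The alternatives are therefore contiguous. By (21) and (22), the limiting covariance of $\sqrt n\,\mathbb L\psi_k^*$ with the log likelihood ratio at analysis $K$ is

$$
-\frac{e^{-x_*}}{\mathcal I}\int_0^L\mathrm E_x\{\phi^\circ(g_1-g_0)\}\,dx=-e^{-x_*}a(x_*)=\delta.
$$

Le Cam's third lemma proves (b).

For (c), take $a=-\delta e^{x_*}a^\circ$, extended as a constant beyond $L$. On $(0,L)$ take $g=\delta e^{x_*}\phi^\circ/(\rho_0y_0)$. Beyond $L$ at most one arm is observed, and we choose $g$ so that its $g_i$ is zero over its observed range. By (3), $g_1=-\delta e^{x_*}\phi^\circ/(\rho_1y_1)$ on $(0,L)$. Expansion (24) now reads

$$
\frac{\delta}{\sigma_k^2}\sqrt n\,\mathbb L\psi_k^*-\frac{\delta^2}{2\sigma_k^2}+o_p(1).
$$

As $\delta$ varies, this is a locally asymptotically normal family with information $\sigma_k^{-2}$ and $\sqrt n\,\Delta_n\to\delta$. The Neyman–Pearson lemma gives the power bound. The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) gives the variance bound. ∎

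**Proofs of the corollaries**

The pair $\psi_i^{\rm MF}=-\int_0^{x_*}e^{-x}s_x\,dM/y_i$ has squared norm (12). Also,

$$
\int_0^{x_*}e^{-x}\mathrm E_x\{s_x(a^{\circ\prime}+a^\circ\ell)\}\,dx=\mathrm E\left\{P(R>x_*\mid\mathbf Z)\int_0^{x_*}\frac{\partial(a^\circ h)}{\partial x}\,dx\right\}=e^{-x_*}.
$$

Hence $\langle\psi^{\rm MF},\psi^\circ\rangle=\sigma_k^2$, and

$$
\sigma^2_{k,\rm MF}-\sigma_k^2=\|\psi^{\rm MF}-\psi^\circ\|^2\ge0.
$$

Under the Cox assumptions of Corollary 1, the partial information is nonsingular and $\hat{\boldsymbol\beta}_k$ is consistent (Andersen and Gill, 1982). We have $h=\eta W$, so $\ell=m=\eta'/\eta$ and $v=B=0$. It follows that $\phi^\circ=\mathcal I\,\eta(x)/\eta(x_*)$ up to $x_*$, and $\phi^\circ=0$ afterward.

Since $c_*=e^{-x_*}/\eta(x_*)$, the influence functions (16) and (22) coincide. Both variance estimates converge to $c_*^2\int_0^{x_*}\eta^2/q\,dx$. The standardized statistics thus differ by $o_p(1)$ under $H_0$, and by contiguity along (10). If $\boldsymbol\beta\ne\mathbf 0$, then $s_x$ depends on $\mathbf Z$ for $x<x_*$ while $\phi^\circ$ does not. Hence $\psi^{\rm MF}\ne\psi^\circ$, which completes Corollary 1.

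Replacing $C$ by $\min(C,t_0)$ leaves $V$ unchanged and makes $L=x_*$. By (11), the information lost is $e^{2x_*}B(x_*)$. By (18), this is zero exactly when $v=0$ almost everywhere on $(x_*,L)$.

The law of $\mathbf Z$ given $R=x$ is equivalent to its marginal law. So $v=0$ on an interval means that $\ell(x,\mathbf z)=m(x)$ almost everywhere there. Equivalently, $h$ factors there into a function of $x$ and a function of $\mathbf z$, which is PH.

Finally, dropping $B$ from (11) and $qvV$ from the exponent in (18) gives the inequality in Corollary 2. Both steps are equalities exactly when $v=0$ almost everywhere on $(0,L)$. ∎
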